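# Sharp Feature Requirements for Learning the Norm of a Task Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask strategies with learned task relationships estimate the Laplacian $L$ of a Gaussian Markov random field on $K$ agents from the $M$ features of their parameter vectors. The spectral-norm guarantee of Wan and Vlaski assumes $M\gg K$. We determine how far this condition can be relaxed. Suppose that the parameter vectors are observed exactly, the graph is an arbitrary connected weighted graph, and success is required with probability $2/3$. Then estimating $\|L\|$, which limits the stepsize of the multitask recursion, within a fixed factor $\gamma$ takes $\Theta(K)$ features if $1<\gamma<2$ and $\Theta(K/\log^4K)$ features if $\gamma>2$. Estimating $L$ to a fixed relative spectral error below $1/3$ takes $\Theta(K)$ features in general and $\Theta(K/\log^4K)$ when $\operatorname{tr}L\le\sqrt K\|L\|$. The lower bounds hold for every algorithm and stepsize. The upper bounds extend to isotropic Gaussian noise of unknown, agent-dependent variance, with an additional relative error of at most $\|L\|$ times the largest variance.

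**Index Terms:** Multitask learning, graph Laplacian, Gaussian Markov random field, minimax lower bounds.

## 1. Introduction

Agents with different tasks can gain from cooperation when they know how their tasks are related. Graph-regularized multitask learning encodes this knowledge in a Laplacian $L$, and Wan and Vlaski [1] proposed to learn it. Each of $K$ agents first estimates its own parameter vector $w_k^o\in\mathbb R^M$. The $M$ coordinates, or features, are treated as samples of a Gaussian Markov random field (GMRF), and their projected sample covariance is pseudo-inverted. The resulting bound on $\mathbb E\|\widehat L-L\|^2$ requires $M\gg K$. The decentralized method of [2] assumes known edges and inverts neighborhood covariances, so an agent adjacent to all others again needs $M\ge K$.

We ask whether a better estimator can work with fewer features. In symmetrized Stein loss, sign constraints alone make $M\gg\log K$ sufficient [3, 4], and minimax Frobenius rates are known for sparse Laplacians [5]. Stein loss, however, averages over the spectrum and does not control an individual degree or eigenvalue. Indeed, the sign-constrained likelihood estimator of [3] is inconsistent in spectral norm when $M\asymp K$.

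The closest results concern residual variances in regression, of which the inverse of a weighted degree is an example. Kong and Valiant [6] estimate a residual variance to fixed additive accuracy from sublinearly many samples, under norm bounds on the covariance and the coefficients. They prove corresponding lower bounds, and show that linearly many samples are necessary without the norm bounds. Related results appear in [7, 8]. These works do not settle our question: we need multiplicative accuracy at any condition number, and our hard instances must be Laplacians.

We show that the requirement for estimating $\|L\|$ within a fixed factor above $2$ falls by a factor of order $\log^4K$, and no further. More generally, for exactly observed parameter vectors and any fixed $\gamma_0>2$, a factor $\gamma\in[\gamma_0,K^{1/250}]$ takes
$$\Theta\!\left(\frac{K}{\gamma^2\log^4K}\right)$$
features. The upper bound uses a preconditioner that is controlled entrywise, which suffices because edge weights are nonnegative. The lower bound uses a hub joined to hidden cliques. The results are asymptotic, and constants are not optimized.

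Several ingredients are borrowed. Approximation paired with moment matching is standard in functional estimation [6, 9]. Lemma 2 is a quantitative deterministic equivalent [10], used with a possibly negative ridge [11]. The sampling step in Lemma 1 is a Nyström argument [12]. Lemma 4 combines the Brydges–Battle–Federbush tree expansion [13] with Hermite expansion in the noise, an idea used in [14].

Below, $K$ is sufficiently large and $C$ denotes universal constants. The norm $\|\cdot\|$ is spectral or Euclidean. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. We write $Q=I-\mathbf 1\mathbf 1^\top/K$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $K$, uniformly over the instances considered.

## 2. Gaussian Markov Random Field

Let $L=D-A$ be the Laplacian of a connected graph with nonnegative weights and degrees $d_k=L_{kk}$.

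**Assumption 1 (GMRF model [1]).** The matrix $W^o\in\mathbb R^{K\times M}$ with rows $(w_k^o)^\top$ has independent $\mathcal N(0,L^\dagger)$ columns.

We use three standard facts. First, $L\preceq2D$, so
$$\max_kd_k\le\|L\|\le2\max_kd_k.\tag{1}$$
Second, a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Third, fix an agent $o$ and let $w$ be a column of $W^o$. The grounded vector $x=w-w_o\mathbf 1$ determines $w=Qx$, and its precision matrix is $L$ with row and column $o$ deleted.

## 3. Multitask Learning Algorithm

The recursion studied in [1] is
$$\mathcal W_i=(I-\mu L\otimes I_M)\mathcal W_{i-1}-\mu\widehat{\nabla\mathcal J}(\mathcal W_{i-1}),$$
where $\mathcal W_i$ stacks the iterates and $\mathcal J$ is the aggregate cost. For quadratic costs with Hessian $\delta_0I$, it is stable in the mean exactly when $\mu<2/(\delta_0+\|L\|)$. Thus $\|L\|$ limits the stepsize, and any spectrally accurate estimate of $L$ must recover it.

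Call $\widehat\lambda$ a *$\gamma$-estimate* if, for every connected graph,
$$\mathbb P\big(\|L\|\le\widehat\lambda\le\gamma\|L\|\big)\ge2/3.$$
Let $M^\star(K,\gamma)$ be the least $M$ for which a possibly randomized $\gamma$-estimate can be formed from $W^o$. In the model of [1], the data depend on $L$ only through $W^o$. Lower bounds on $M^\star$ therefore hold for all costs, stepsizes and stream lengths. Upper bounds for noisy iterates are given in Corollary 1.

## 4. Laplacian Estimation

In Sections 4 and 5, assume $K^{0.99}\le M\le K$ and put
$$n=\lfloor M/6\rfloor,\qquad b=K/n,\qquad\varepsilon=\frac{\sqrt{K/M}}{\log^2K}.$$
We estimate the block $L_{HH}$ for a nonempty set $H$ with $|H|\le K^{2/3}$. The estimator uses three disjoint batches $X_1,X_2,X_3$ of $n$ columns each, and returns zero if a step is undefined.

**Preconditioning.** Let $U=H^c$. Include each element of $U$ in a set $S$ independently with probability $q=K^{-0.02}$. Let $\Gamma$ and $\Gamma^S$ be the inverses of the principal submatrices of $L$ on $U$ and $U\setminus S$. Matrices are padded with zeros as needed. After grounding at some $o\in H$, these are the conditional covariances of $x$ given $x_H$ and given $x_{H\cup S}$.

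Let $\widehat\Gamma,\widehat\Gamma^S$ be the unbiased residual covariances of the corresponding least-squares regressions, computed from $X_1$. With $\Lambda$ the diagonal part of $\widehat\Gamma$ and $\delta=K^{-0.4}$, define on $U$
$$\underline\Omega_{ij}=\big((\Lambda^{-1/2}\widehat\Gamma^S\Lambda^{-1/2})_{ij}-\delta\big)_+,$$
$$B=\arg\min\{\|B'-\underline\Omega\|_F:\ B'\succeq0,\ 0\le B'\le2\underline\Omega\}.$$
The preconditioner is
$$N=QN_1Q+X_2X_2^\top/K,\qquad N_1=\Lambda^{1/2}(B+I)\Lambda^{1/2}.$$

**Resolvents.** Regard $L$ and $N$ as operators on $\mathbf 1^\perp$. Given $N$, the columns of $X=N^{-1/2}X_3$ have covariance $T=N^{-1/2}L^\dagger N^{-1/2}$. For $u$ supported on $H$, the vector $y_u=N^{-1/2}Qu$ satisfies
$$y_u^\top T^{-1}y_u=u^\top Lu,\qquad y_u^\top T^{-2}y_u=u^\top LNLu.\tag{2}$$
Put $G=X^\top X$. For $s>0$, let $z(s)<\lambda_{\min}(G)$ be the unique solution of $\operatorname{tr}(G-zI)^{-1}=1/s$. We estimate $(T+sI)^{-1}$ by
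$$\widehat\Psi(s)=s^{-1}\big(I-X(G-z(s)I)^{-1}X^\top\big).$$

**Extrapolation.** Let $\kappa=200\sqrt b$ and $J=\lfloor(\log K)/100\rfloor$. For $1\le j\le J$, set
$$\zeta_j=\sqrt\kappa\Big(1+\frac jJ\Big),\quad s_j=\zeta_j^2,\quad\omega=\sum_i\zeta_i^{-1},\quad\beta_j=\frac1{\omega^2s_j}\prod_{i\ne j}\frac{\zeta_i+\zeta_j}{\zeta_i-\zeta_j}.$$
The estimate $\widehat L_H$ is the symmetric matrix with quadratic form
$$u^\top\widehat L_Hu=\sum_{j=1}^J\beta_j\,y_u^\top\widehat\Psi(s_j)y_u.$$

## 5. Estimation Quality Analysis

We use the following standard bounds [15, 16, 17].

- **(G1)** A matrix with $n$ independent $\mathcal N(0,T)$ columns has norm at most $\sqrt{\operatorname{tr}T}+2\sqrt{n\|T\|}$. If $T=I_d$ and $d\le n/16$, its least singular value is at least $\sqrt n/2$. Each statement fails with probability at most $e^{-n/32}$.
- **(G2)** For standard Gaussian $g$ and $R\succeq0$, we have $|g^\top Rg-\operatorname{tr}R|\le2\xi\|R\|_F+2\xi^2\|R\|$, except with probability $2e^{-\xi^2}$.
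- **(G3)** Let $Y_i$ be independent centered symmetric matrices of order at most $K$, with $\|Y_i\|\le1/\lambda$ and $\|\sum\mathbb EY_i^2\|\le1/\lambda$. Then $\|\sum Y_i\|\le1/2$, except with probability $2Ke^{-\lambda/10}$.

Also, the unit sphere in dimension $d$ has a net of at most $9^d$ points on which every quadratic form attains at least half its norm.

**Lemma 1 (Preconditioner).** *W.o.p., $N$ is positive definite on $\mathbf 1^\perp$ and:*

*(i) $u^\top LNLu\le22\,u^\top Du$ for every $u$ supported on $H$;*

*(ii) $\|T\|\le Cb$, and at most $n/2$ eigenvalues of $T$ exceed $1$.*

**Proof.** Expanding both inverses as sums over walks gives $0\le\Gamma^S\le\Gamma$. W.o.p. $|S|\le2K^{0.98}$, so both regressions have at least $n/2$ residual degrees of freedom. Put $\Omega=\Lambda^{-1/2}\Gamma^S\Lambda^{-1/2}$. By (G2) and polarization, w.o.p.
$$\Gamma_{ii}/2\le\Lambda_{ii}\le2\Gamma_{ii},\qquad0\le\Omega_{ij}-\underline\Omega_{ij}\le\min(\Omega_{ij},2\delta).\tag{3}$$

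We first bound $\|\Omega\|$. Write the correlation matrix of $\Gamma$ as $VV^\top$, with unit rows $v_i^\top$, and let $\lambda=\log^2K$. Apply (G3) to $(1_{i\in S}-q)v_iv_i^\top$, conjugated by $(qV^\top V+\lambda I)^{-1/2}$. W.o.p.,
$$\sum_{i\in S}v_iv_i^\top\succeq\tfrac12(qV^\top V-\lambda I).$$
Let $\Pi_0$ project onto the orthogonal complement of $\{v_i:i\in S\}$. Then $\|V\Pi_0V^\top\|\le\lambda/q$. This matrix is $\Gamma^S$ normalized by the diagonal of $\Gamma$, so (3) gives $\|\Omega\|\le2\lambda/q\le K^{0.03}$.

Next we exhibit a good feasible point for the program defining $B$. On $U\setminus S$,
$$R:=\Omega^{1/2}=\frac2\pi\int_0^\infty(\Omega^{-1}+s^2I)^{-1}ds\ge0.$$
Obtain $F$ from $R$ by setting entries below $2\sqrt\delta$ to zero. Then $0\le FF^\top\le\Omega$, and every nonzero entry of $FF^\top$ is at least $4\delta$. At such entries, (3) gives $\Omega_{ij}\le2\underline\Omega_{ij}$. Hence $FF^\top$ is feasible.

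Entrywise domination gives $\|F\|\le\|R\|$, and $\|R-F\|_F^2\le2\sqrt\delta\,\mathbf 1^\top R\mathbf 1\le2\sqrt\delta K\|R\|$. Therefore
$$\|\Omega-FF^\top\|_F^2\le8\sqrt\delta K\|\Omega\|^{3/2},\qquad\|\Omega-\underline\Omega\|_F^2\le2\delta K\|\Omega\|.$$
By optimality and the triangle inequality, $\|B-\Omega\|_F^2\le K^{0.86}$. Thus at most $K^{0.86}$ eigenvalues of $\Omega-B$ exceed $1$. Moreover, $L^\dagger-Q\Gamma^SQ$ is the covariance of a conditional mean and has rank below $|H|+|S|$. It follows that
$$L^\dagger\preceq QN_1Q+P\quad\text{for some }P\succeq0\text{ of rank }o(n).\tag{4}$$

For (i), note that $0\le N_1\le4\Gamma$ by (3). Since $(Lu)_U=-A_{UH}u$ and Schur complements of $L$ are positive semidefinite,
$$u^\top LN_1Lu\le4|u|^\top A_{HU}\Gamma A_{UH}|u|\le4|u|^\top L_{HH}|u|\le4u^\top Du.$$
The matrix $Z=L^{1/2}X_2$ is standard Gaussian on $\mathbf 1^\perp$, and $\|Z\|\le3\sqrt K$ w.o.p. Hence $LX_2X_2^\top L/K\preceq9L\preceq18D$, which proves (i).

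For (ii), let $\Pi_1$ project onto the eigenspaces of $L^{1/2}N_1L^{1/2}$ with eigenvalues below $1$. It has rank $o(n)$ by (4), is independent of $Z$, and satisfies
$$L^{1/2}NL^{1/2}\succeq I-\Pi_1+ZZ^\top/K.\tag{5}$$
By (G1), w.o.p. every $x$ obeys
$$\tfrac12\sqrt n\,\|\Pi_1x\|\le\|Z^\top\Pi_1x\|\le\|Z^\top x\|+3\sqrt K\|(I-\Pi_1)x\|.$$
So all eigenvalues of the left side of (5) are at least $1/(Cb)$, and only $o(n)$ are below $1$. Their reciprocals are the eigenvalues of $T$. $\square$

**Lemma 2 (Resolvent error).** *W.o.p., for all $j\le J$ and all $u$ supported on $H$,*
$$\big|y_u^\top\big(\widehat\Psi(s_j)-(T+s_jI)^{-1}\big)y_u\big|\le K^{-1/10}\,u^\top Lu.$$

**Proof.** Condition on an $N$ satisfying Lemma 1. Fix a unit vector $y$ and $s\in[\kappa,4\kappa]$. The bounds below, for this $y$ and $s$, fail with total probability at most $\exp(-K^{0.7}/C)$.

Write $G=\sum_i\lambda_ig_ig_i^\top$, where the $\lambda_i$ are the eigenvalues of $T$ and the $g_i$ are independent standard Gaussian vectors. Set
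$$G_0=\sum_i\min(\lambda_i,1)g_ig_i^\top,\qquad\tau=\sum_i\min(\lambda_i,1),\qquad\rho=25\sqrt{nK}.$$
By (G2) with $\xi^2=4n$ and a net, $\|G_0-\tau I\|\le\rho$. The matrix $G-G_0$ is positive semidefinite of rank at most $n/2$. Hence all eigenvalues of $G$ are at least $\tau-\rho$, and at least half are at most $\tau+\rho$. Since $\kappa=8\rho/n$, the equation for $z(s)$ gives
$$z(s)\in\mathcal I:=[\tau-33\rho,\ \tau-3\rho].$$

Let $a=(T+sI)^{-1}y$ and $\varsigma=(a^\top Ta)^{1/2}\le1$. Define
$$g=X^\top a/\varsigma,\qquad h=Ta/\varsigma,\qquad X'=X-hg^\top.$$
Then $g$ is standard Gaussian and independent of $X'$. The columns of $X'$ have covariance $T-hh^\top\succeq0$, so $\|h\|^2\le Cb$. By interlacing, this rank-one change lowers $\tau$ by at most $1$. The argument above therefore gives $G':=X'^\top X'\succeq(\tau-2\rho)I$.

For $z\in\mathcal I$, both $R=(G-zI)^{-1}$ and $R'=(G'-zI)^{-1}$ have norm at most $1/\rho$. Their difference has rank at most $2$, so $|\operatorname{tr}R-\operatorname{tr}R'|\le4/\rho$. As $\operatorname{tr}T\le CK$, (G1) gives $\|X\|,\|X'\|\le C\sqrt K$. Also $\|g\|\le2\sqrt n$.

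Put $f=RX^\top y$ and $e=y-Xf$. Then $|g^\top f|\le C$ and $|h^\top e|\le Cb$. Substituting $X=X'+hg^\top$ into $X^\top e=-zf$ and into the definition of $e$ gives
$$(G'-zI)f=X'^\top y-X'^\top h\,(g^\top f)+g\,(h^\top e).\tag{6}$$
Take $\xi=K^{0.35}$. Given $X'$, Gaussian tail bounds and (G2) yield
$$|g^\top R'X'^\top y|\le\frac{C\xi}{\sqrt n},\quad|g^\top R'X'^\top h|\le C\xi\sqrt{\frac bn},\quad|g^\top R'g-\operatorname{tr}R'|\le\frac{C\xi}{\sqrt K}.$$
A union bound gives these on a unit grid in $\mathcal I$. They extend to all of $\mathcal I$ because their derivatives in $z$ are at most $C\sqrt b/\rho$.

Multiply (6) by $g^\top R'$ and set $z=z(s)$, so that $\operatorname{tr}R=1/s$. We obtain
$$|g^\top f-h^\top e/s|\le C\xi b/\sqrt K\le CK^{-0.14}.$$
On the other hand,
$$\varsigma(g^\top f-h^\top e/s)=a^\top(y-e)-a^\top Te/s=y^\top\big((T+sI)^{-1}-\widehat\Psi(s)\big)y.$$

Take a union bound over $j$ and over a net of the subspace $\{y_u\}$, whose dimension is at most $K^{2/3}$. The error is then at most $CK^{-0.14}\|y_u\|^2$ for all $u$. Finally, $\|y_u\|^2\le Cb\,u^\top Lu$ by (2). $\square$

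**Lemma 3 (Extrapolation error).** *Let $s_0=3/\omega^2$. Then $s_0\le C\varepsilon$, $\sum_j|\beta_j|\le K^{1/20}$, and*
$$\frac1{x+s_0}\le\sum_{j=1}^J\frac{\beta_j}{x+s_j}\le\frac1x\qquad(x>0).$$

**Proof.** Let $\phi(x)=\sum_j\arctan(\sqrt x/\zeta_j)$. Define the polynomial $O$ by $\operatorname{Im}\prod_j(\zeta_j+\mathrm i\sqrt x)=\sqrt x\,O(x)$. Then
$$\Phi(x):=\frac{\sin^2\phi(x)}{\omega^2x}=\frac{O(x)^2}{\omega^2\prod_j(x+s_j)}.$$
We have $\Phi(0)=1$, $\Phi(\infty)=0$ and $O(-s_j)=\prod_{i\ne j}(\zeta_i+\zeta_j)$. Partial fractions give
$$\frac{1-\Phi(x)}x=\sum_j\frac{\beta_j}{x+s_j}.$$

The inequality $\sin^2\phi\le\phi^2/(1+\phi^2/3)$ follows from the series for $\csc^2\phi$ when $0<\phi<\pi$, and is trivial when $\phi\ge\pi$. Since $0\le\phi(x)\le\omega\sqrt x$, it yields $0\le\Phi(x)\le s_0/(x+s_0)$. This proves the two-sided bound.

Finally, $\omega\ge J/(2\sqrt\kappa)$ gives $s_0\le12\kappa/J^2\le C\varepsilon$. Since $\omega^2s_j\ge1$,
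$$\sum_j|\beta_j|\le\sum_j\frac{(4J)^{J-1}}{(j-1)!\,(J-j)!}\le(8\mathrm e)^J\le K^{1/20}.\qquad\square$$

**Theorem 1 (Laplacian estimation error).** *Suppose Assumption 1 holds and $K^{0.99}\le M\le K$. There are estimators based on $W^o$ such that, w.o.p.:*

*(a) $d_k\le\widehat d_k\le(1+C\varepsilon)d_k$ for every agent $k$;*

*(b) if $\varepsilon\le1$ and $\operatorname{tr}L\le\sqrt K\|L\|$, then*
$$\|\widehat L-L\|^2\le C\|L\|^2\frac K{M\log^4K}.$$

**Proof.** Write $\mathcal E=u^\top Lu$. By Cauchy–Schwarz, (2) and Lemma 1(i),
$$y_u^\top(T+s_0I)^{-1}y_u\ge\frac{\mathcal E^2}{\mathcal E+22s_0\,u^\top Du}.$$
Lemmas 2 and 3 now give, for all nonzero $u$ supported on $H$,
$$\frac{\mathcal E^2}{\mathcal E+22s_0\,u^\top Du}-K^{-1/20}\mathcal E\le u^\top\widehat L_Hu\le(1+K^{-1/20})\mathcal E.\tag{7}$$

Apply (7) to each singleton $H=\{k\}$, where $\mathcal E=u^\top Du$, and set
$$\widehat d_k=\frac{1+22s_0}{1-K^{-1/25}}\,\widehat L_{\{k\}}.$$
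Part (a) follows from $s_0\le CK^{0.005}$ and $\varepsilon\ge\log^{-2}K$.

For (b), let $H$ contain the $\lfloor K^{2/3}\rfloor$ agents with largest $\widehat d_k$. Compute $\widehat L_H$ from the unused half of the columns, and pad it with zeros to form $\widehat L$. By (7), $\|\widehat L_H-L_{HH}\|\le C\varepsilon\|L\|$. Every $k\in U$ satisfies
$$d_k\le\widehat d_k\le C\operatorname{tr}L/|H|\le CK^{-1/6}\|L\|.$$
Thus $\|L_{UU}\|\le CK^{-1/6}\|L\|$ and $\|L_{HU}\|\le(\|L\|\,\|L_{UU}\|)^{1/2}\le CK^{-1/12}\|L\|$. Both are at most $C\varepsilon\|L\|$. $\square$

Neither bound involves $\operatorname{tr}L^\dagger$, which enters the analysis in [1], so weak connectivity does not affect them. The estimate in (b) can be replaced by a nearest Laplacian in spectral norm, which at most doubles the error. Like any guarantee in this norm, it says little about edges much lighter than $\|L\|$.

The analysis in [1] approximates the non-cooperative iterates by $W^o$ plus Gaussian noise with covariance $O(\mu)$. We treat the isotropic case of that model.

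**Corollary 1 (Noisy iterates).** *Suppose we observe $Y=W^o+\Pi^{1/2}Z$, where $Z$ is an independent standard Gaussian matrix and $\Pi\succ0$ is diagonal and unknown. Put $\eta=\|\Pi\|\|L\|$. Under the respective conditions of Theorem 1, its estimators applied to $QY$ satisfy, w.o.p.,*
$$\frac{d_k}{1+\eta}\le\widehat d_k\le(1+C\varepsilon)d_k,\qquad\|\widehat L-L\|\le(C\varepsilon+\eta)\|L\|.$$

**Proof.** The columns of $QY$ have covariance $L^\dagger+Q\Pi Q$, whose pseudo-inverse is
$$L'=(I+L\Pi)^{-1}L=\Pi^{-1}-\Pi^{-1}(L+\Pi^{-1})^{-1}\Pi^{-1}.$$
This matrix has nonpositive off-diagonal entries and null space spanned by $\mathbf 1$. It is therefore a connected Laplacian, namely a Kron reduction [18]. Since $Q\Pi Q\preceq\eta L^\dagger$, we have $L/(1+\eta)\preceq L'\preceq L$. Apply Theorem 1 to $L'$. The proof of (b) gives $\|\widehat L-L'\|\le C\varepsilon\|L\|$ using only $\|L'\|\le\|L\|$ and $\operatorname{tr}L'\le\sqrt K\|L\|$. $\square$

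## 6. Lower Bounds

Number the agents $0,\dots,p$, where $p=K-1$, and set
$$m=\lceil\log p\rceil+1,\qquad r=6m,\qquad t=\tfrac1{100}\sqrt{p/M},\qquad v=tr/p.$$
Assume $M\ge8m^4$ and $t\ge r^2$. These imply $mMv\le10^{-4}$. For $\theta\in[0,1/2]$, define
$$v_c=v\sin^2\frac{\pi(c+\theta)}r,\qquad c=0,\dots,r-1.$$
Summing a trigonometric polynomial of degree below $r$ over $r$ equally spaced points removes its nonconstant terms. Hence, with dots denoting derivatives in $\theta$,
$$\sum_c\dot v_cv_c^{\,i}=0\quad(0\le i\le r-2),\qquad\sum_c|\dot v_c|\le\pi v.\tag{8}$$

Give agents $1,\dots,p$ independent uniform labels $c(\ell)$, and let $n_c$ count label $c$. Ground at agent $0$, the hub. Give each $x_\ell$ unit variance, with covariance $v_c$ between distinct agents of label $c$ and zero covariance across labels.

Each covariance block is $(1-v_c)I+v_c\mathbf 1\mathbf 1^\top$. Its inverse has nonpositive off-diagonal entries, diagonal entries at most $2$, and row sums $1/(1+(n_c-1)v_c)$. The model is thus the GMRF of a connected graph, in which cliques are joined to a hub of degree
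$$d_0=\sum_c\frac{n_c}{1+(n_c-1)v_c}.\tag{9}$$

With probability $1-o(1)$, we have $n_0\ge p/(2r)$. At $\theta=0$, we have $v_0=0$ and so $d_0\ge n_0$. At $\theta=1/2$, the identity $\sum_c\csc^2(\pi(c+\frac12)/r)=r^2$ gives $d_0\le\sum_c1/v_c=r^2/v$. By (1), on this event,
$$\|L\|\ge\frac p{2r}\quad(\theta=0),\qquad\|L\|\le\frac{2pr}t\quad(\theta=\tfrac12).\tag{10}$$

Let $P_\theta$ be the law of the grounded $p\times M$ data matrix, averaged over the labels.

**Lemma 4 (Indistinguishability).** *Under these conditions, $\mathrm{TV}(P_0,P_{1/2})\le1/p$.*

**Proof.** *Step 1: smoothing.* Write the data as $Y+Z/\sqrt2$, where $Z$ is standard Gaussian and row $\ell$ of $Y$ is
$$\sqrt{v_{c(\ell)}}\,f_{c(\ell)}+\sqrt{1/2-v_{c(\ell)}}\,g_\ell.$$
Here all $f_c,g_\ell\in\mathbb R^M$ are independent standard Gaussian vectors. For a test function $|\varphi|\le1$, put $\psi(y)=\mathbb E\varphi(y+Z/\sqrt2)$. It suffices to show $|\frac d{d\theta}\mathbb E\psi(Y)|\le1/p$.

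The derivatives of $\psi$ are scaled Hermite coefficients of $\varphi(y+\cdot/\sqrt2)$. Bessel's inequality therefore gives, for every $y$,
$$\sum_\alpha\frac{(\partial^\alpha\psi(y))^2}{2^{|\alpha|}\alpha!}\le1.\tag{11}$$
Let $\Delta_{\ell\ell'}=\sum_{i=1}^M\partial_{\ell i}\partial_{\ell'i}$. Differentiating a Gaussian expectation in the covariance of two distinct rows inserts this operator. Thus
$$\frac d{d\theta}\mathbb E\psi=r^{-2}\sum_c\dot v_c\sum_{\ell_1<\ell_2}\mathbb E[\Delta_{\ell_1\ell_2}\psi\mid c(\ell_1)=c(\ell_2)=c].\tag{12}$$

*Step 2: tree expansion.* Take a list $\boldsymbol\ell=(\ell_1,\dots,\ell_j)$ of distinct rows and numbers $u_1=1$, $u_2,\dots,u_j\in[0,1]$. Write $\mathbf u=(u_1,\dots,u_{j-1})$. Define an expectation $\mathbb E^c_{\boldsymbol\ell,\mathbf u,u_j}$ as follows. Set $f^{(j+1)}=f_c$ and
$$f^{(a)}=u_af^{(a+1)}+\sqrt{1-u_a^2}\,g^{(a)},$$
with fresh standard Gaussian vectors $g^{(a)}$. Replace row $\ell_a$ by $\sqrt{v_c}f^{(a)}+\sqrt{1/2-v_c}\,g_{\ell_a}$, and leave the unlisted rows unchanged.

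For $a<a'$, rows $\ell_a$ and $\ell_{a'}$ now have covariance $v_cu_a\cdots u_{a'-1}$. Row $\ell_a$ has covariance $v_cu_a\cdots u_j$ with each unlisted row of label $c$. Integrating the derivative in $u_j$ gives, for any $\chi$ with bounded derivatives,
$$\mathbb E^c_{\boldsymbol\ell,\mathbf u,1}\chi=\mathbb E^c_{\boldsymbol\ell,\mathbf u,0}\chi+\frac{v_c}r\sum_{\ell'\notin\boldsymbol\ell}\sum_{a\le j}u_a\cdots u_{j-1}\int_0^1\mathbb E^c_{(\boldsymbol\ell,\ell'),(\mathbf u,u_j),1}[\Delta_{\ell_a\ell'}\chi]\,du_j.$$

Start from (12) and apply this identity until the list has $m$ rows. Each term carries $\Delta_{\mathcal T}=\prod_{\{\ell,\ell'\}\in\mathcal T}\Delta_{\ell\ell'}$ for a tree $\mathcal T$ on the listed rows, with a marked edge $\{\ell_1,\ell_2\}$.

Fix a marked tree with $j$ vertices and an order in which it can be grown. Let $e_a$ count its edges leaving $\{\ell_1,\dots,\ell_a\}$. The accumulated weight is $\prod_{a=2}^{j-1}u_a^{e_a-1}$, with integral $\prod_a1/e_a$. This is the probability of that order when the tree is grown along uniformly chosen boundary edges. The weights therefore define a probability measure $\nu_{\mathcal T}$ on pairs $(\boldsymbol\ell,\mathbf u)$. Consequently,
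$$\frac d{d\theta}\mathbb E\psi=\sum_{j=2}^{m-1}I_j(0)+I_m(1),\tag{13}$$
$$I_j(s)=r^{-j}\sum_{\mathcal T}\int\sum_c\dot v_cv_c^{j-2}\,\mathbb E^c_{\boldsymbol\ell,\mathbf u,s}[\Delta_{\mathcal T}\psi]\,d\nu_{\mathcal T}.$$
The outer sum runs over marked trees on $j$ rows. There are $\binom pjj^{j-2}(j-1)\le(\mathrm ep)^j$ of them.

*Step 3: decoupled terms.* At $s=0$, the listed rows are independent of the rest, and their covariance is $I/2+v_cE$. Here $E$ has zero diagonal, has entries in $[0,1]$, and does not depend on $c$. The expectation thus equals $F(v_c)$ for one smooth function $F$ on $[0,v]$. By (8), its Taylor polynomial of degree $r-j$ contributes nothing.

The next derivative of $F$ is a sum of at most $r^{2r}$ terms, each with coefficient at most $1$ and with $r$ operators $\Delta$ applied to $\psi$. Such a product expands into $M^r$ derivatives $\partial^\alpha$. Each $\alpha$ occurs at most $r!$ times and has $\alpha!\le(2r)!$. By (11) and Cauchy–Schwarz, each term is at most
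$$2^r\big(M^rr!(2r)!\big)^{1/2}\le(4r^2\sqrt M)^r.$$
Since $v\sqrt M=r/(100\sqrt p)$ and $r=6m$,
$$|I_j(0)|\le\pi(\mathrm ep)^j(4r^4v\sqrt M)^r\le\pi(\mathrm e/p)^m.\tag{14}$$

*Step 4: change of measure.* For lists of $m$ rows and bounded $\chi$, we claim
$$|\mathbb E^c_{\boldsymbol\ell,\mathbf u,1}\chi|\le(2\,\mathbb E\chi(Y)^2)^{1/2}.\tag{15}$$
Condition on all the original labels. Given $(f_0,\dots,f_{r-1})$, the unlisted rows are independent of the listed rows and have the same law in both models. It remains to compare the joint laws of these factors and the listed rows.

Let $\Sigma_0,\Sigma_1$ be their original and modified covariances in one column. The factor blocks and the diagonals agree. In either model, each listed row has one factor covariance in $[0,\sqrt v]$, and covariances between listed rows lie in $[0,v]$. Hence $\|\Sigma_1-\Sigma_0\|_F^2\le5mv$.

The conditional variances of the rows are at least $1/4$, and $mv\le1$, so $\Sigma_0^{-1}\preceq9I$. Thus $E_1=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I$ satisfies $\|E_1\|_F^2\le405mv$. The likelihood ratio has second moment
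$$\det(I-E_1^2)^{-M/2}\le\exp(405mMv)\le2.$$
Cauchy–Schwarz proves (15).

*Step 5: the remainder.* Expand $\Delta_{\mathcal T}$ by assigning a column to each edge. Let $N_\alpha$ count the pairs of an unmarked tree on $m$ rows and an assignment that produce $\partial^\alpha$. By (8), (15), and then (11),
$$|I_m(1)|\le\Big(\frac tp\Big)^{m-1}\sum_\alpha N_\alpha\big(\mathbb E(\partial^\alpha\psi)^2\big)^{1/2}\le\Big(\frac{2t}p\Big)^{m-1}\Big(\sum_\alpha N_\alpha^2\alpha!\Big)^{1/2}.$$

Suppose an assignment uses its columns $k_1,k_2,\ldots\ge1$ times, and put $d=\sum_i(k_i-1)$. A pair producing the same $\alpha$ is determined by pairing the $2k_i$ row indices in each used column. Therefore
$$N_\alpha\le\prod_i(2k_i-1)!!\le(2m)^d,\qquad\alpha!\le\prod_i(2k_i)!\le2^{m-1}(2m)^{2d}.$$
Assign columns one edge at a time. There are at most $M$ new columns, and at most $m$ used columns, each of which raises $d$ by one. Hence
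$$\sum_\alpha N_\alpha^2\alpha!\le(\mathrm ep)^m2^{m-1}(M+8m^4)^{m-1}\le\mathrm ep\,(4\mathrm epM)^{m-1}.$$
It follows that
$$|I_m(1)|\le\sqrt{\mathrm ep}\,(4\sqrt{\mathrm e}/100)^{m-1}\le\sqrt{\mathrm e}\,p^{-3/2}.$$
Together with (13) and (14), this proves the lemma. $\square$

**Theorem 2 (Sharp feature requirements).** *Suppose Assumption 1 holds and $W^o$ is observed.*

*(a) For fixed $1<\gamma<2$, we have $M^\star(K,\gamma)=\Theta(K)$.*

*(b) For fixed $\gamma_0>2$, uniformly over $\gamma_0\le\gamma\le K^{1/250}$,*
$$M^\star(K,\gamma)=\Theta\!\left(\frac K{\gamma^2\log^4K}\right).$$

*(c) Fix $0<\epsilon_0<1/3$. Achieving $\|\widehat L-L\|\le\epsilon_0\|L\|$ with probability $2/3$ takes $\Theta(K)$ features over all connected graphs, and $\Theta(K/\log^4K)$ over those with $\operatorname{tr}L\le\sqrt K\|L\|$. The latter lower bound holds already when $\operatorname{tr}L\le C\|L\|\log K$.*

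**Proof.** (a) For $M\ge CK$, Gaussian covariance concentration [15] shows that the pseudo-inverted sample covariance has relative error at most $C\sqrt{K/M}$ with probability at least $2/3$. This gives the upper bound.

For the lower bound, first let $K$ be even. Compare $L=Q$ with $L=Q+gg^\top$, where $g\perp\mathbf 1$ is uniform among vectors with entries $\pm K^{-1/2}$. These are the Laplacians of a complete graph and a complete bipartite graph, with norms $1$ and $2$. For an independent copy $g'$, the chi-square divergence of the mixture from the first model satisfies
$$1+\chi^2=\mathbb E\big(1-\tfrac14(g^\top g')^2\big)^{-M/2}\le\mathbb Ee^{M(g^\top g')^2/6}\le\Big(1-\frac{2M}{3K}\Big)^{-1/2}.$$
The last step uses Hoeffding's bound $\mathbb Ee^{\lambda g^\top g'}\le e^{\lambda^2/K}$ for sampling without replacement [19]. For $M\le K/4$, the total variation distance is below $1/6$, whereas a $\gamma$-estimate would make it at least $1/3$.

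For odd $K$, attach the last agent by one sufficiently weak edge. Its increment is independent of the other differences and has the same law under both models.

(b) By (1) and Theorem 1(a), $2\max_k\widehat d_k$ is a $2(1+C\varepsilon)$-estimate. It therefore suffices to take $M$ of order $K/((\gamma-2)^2\log^4K)$, which lies in $[K^{0.99},K]$.

Conversely, take $M=\lfloor p/(500\gamma r^2)^2\rfloor$. Then $M\ge8m^4$ and $t\ge5\gamma r^2$. By (10), a $\gamma$-estimate would give $\mathrm{TV}(P_0,P_{1/2})\ge1/3-o(1)$, contradicting Lemma 4. Smaller $M$ are excluded because columns can be discarded.

(c) The upper bounds follow from the proof of (a) and from Theorem 1(b). For the lower bounds, $\|\widehat L\|/(1-\epsilon_0)$ estimates $\|L\|$ within a factor below $2$. Over all graphs, apply (a).

For the restricted class, use the construction in (b) with $\gamma=2$, so that $10r^2\le t\le11r^2$. At both values of $\theta$ we have $v_0\le28r/p$. When $n_0\ge p/(2r)$, (9) gives $d_0\ge p/(30r)$. Hence, with probability $1-o(1)$,
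$$\operatorname{tr}L\le d_0+2p\le(1+60r)\|L\|.$$
The same testing argument therefore applies within the class. $\square$

The exponent four has the same origin on both sides. The estimator learns resolvents down to $s\asymp\sqrt{K/M}$, and a rational function of degree proportional to $\log K$ extrapolates by a further factor of order $\log^2K$. The construction hides cliques of strength up to $t\asymp\sqrt{K/M}$, and matching $r-1\asymp\log K$ moments lets the weakest strength move from $0$ to order $t/\log^2K$.

## 7. Conclusion

For Laplacian GMRFs, the condition $M\gg K$ of [1] cannot be relaxed in order when a small relative spectral error is required on all graphs. For a fixed-factor estimate of $\|L\|$ with factor above $2$, or for graphs with $\operatorname{tr}L\le\sqrt K\|L\|$, the requirement falls to exactly order $K/\log^4K$. The obstruction is the degree of a single hub, and it remains when the tasks are known exactly. The case $\gamma=2$ and the best approximation factor for $M<K^{0.99}$ are not settled here.
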